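# How Many Power Levels Does a Regulation-Providing Charging Station Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Shuai, Maillé and Pelov, an electric vehicle (EV) charging station supplies regulation by switching among three power levels, and users value the mean power minus a multiple of its standard deviation. We ask how much finer control can be worth. Our measure is the smallest factor on the station's net energy bill that cancels the revenue advantage of unrestricted control, in every market with finitely many regulation signals and nonnegative bills.

For $L$ levels fixed in advance, among which the station may randomize, the best possible factor is exactly $\sec\frac{\pi}{2L-1}$, under competition and under monopoly. With three levels it equals $\sqrt5-1$, and is attained only by a default power of $(3-\sqrt5)/2$ times the maximum. If the levels are tuned to the market, the factor becomes $1+(\pi^2/24+o(1))/L^2$ in both settings. For a monopolist with three tuned levels it lies between $1.116$ and $1.119$.

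## I. Introduction

A charging station can sell regulation to the grid by varying the power delivered to parked EVs. Drivers dislike these variations, so the station must weigh the rewards against the quality of its service. How well it can do so depends on the power levels that its equipment offers.

The closest works are those of Shuai, Maillé and Pelov, who study such a station under monopoly [1] and in competition with a fixed-power station [2]. They use a "ping-pong" policy: full power for a down request, no power for an up request, and a default power $P_n$ otherwise. In [2], $P_n$ is optimized numerically and is usually found to be zero or maximal. That analysis does not bound the gain from an intermediate $P_n$, or from a different policy.

Discrete charging rates have also been studied for their effect on tracking errors and grid stability [3], [4]. In priority service, $n$ service classes are known to lose $O(1/n^2)$ of the surplus [5], but that result counts contracts, whereas we count the levels within one contract. We know of no earlier bound for the latter question in this model.

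We compare level-restricted policies with all monotone, possibly randomized, responses to the current signal, assuming that no policy has a negative net bill. For every fixed set of levels we obtain the exact worst-case factor, with matching examples in the three-signal model of [2]. We then identify the best levels. Using examples with more signals, we also show that tuning the levels to the market divides the worst-case excess cost by exactly three as $L\to\infty$.

The proofs borrow stochastic rounding (see [6]), randomly shifted grids [7], Zador's quantization theorem [8] and the Shapley–Folkman argument [9]. Capping a random quantity to improve a mean–variance criterion is familiar from portfolio theory [10].

Section II gives the model, and Section III states the bounds. Section IV compares designs and Section V concludes. The proofs are in the appendices.

## II. Model description

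We follow [2], but allow more signals and more policies. Power is measured in units of the maximum power $P_d$, and money is scaled so that the mean user valuation of a full-power recharge is 1. The fixed-power (*S-charging*) station pays $c>0$ per recharge. The regulation-providing station is called *R-charging*.

### A. Regulation mechanism

In each slot the grid independently sends a signal $s\in\{1,\dots,m\}$, with probability $\rho_s>0$. Signals are ordered from the strongest down request to the strongest up request. One of them, $s_0$, is the null signal.

A *policy* gives, for each signal, the law of the power $P\in[0,1]$. Draws are independent across slots and EVs, so the fleet consumes $p_s=\mathbb E[P\mid s]$ per EV. We require $p_1\ge\dots\ge p_m$ and $\bar P:=\mathbb EP>0$. Vectors indexed by signals are also viewed as random variables, and a policy is *deterministic* if $P=p$. The ping-pong policies of [2] are the deterministic policies $(1,x,0)$, with $m=3$, $s_0=2$ and $x=P_n/P_d$.

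A *level set* is a finite set $G$ with $\{0,1\}\subseteq G\subset[0,1]$. A policy is *on $G$* if $P$ takes its values in $G$.

### B. Regulation incentives

Deviations from the default consumption $p_{s_0}$ are settled at $r_s$ times the wholesale price. The expected net bill per slot, in wholesale units, and the cost of a recharge are

$$B(p)=p_{s_0}+\sum_s\rho_sr_s(p_s-p_{s_0}),\qquad k(P)=c\,B(p)/\bar P .$$

With ratio $1-r_d$ for the down signal and $r_u$ for the up signal, this is the accounting of [2]. Throughout, we assume:

**(A)** $B(p)\ge0$ for every nonnegative nonincreasing vector $p$.

With three signals, (A) says that $r_d\le1$ and $\rho_ur_u\le1$, where $\rho_u$ is the probability of an up request.

### C. User preferences

The *quality* of a policy, written $P_A$ in [2], is

$$q(P)=\bar P-\gamma\,\delta(P),$$

where $\delta$ denotes standard deviation and $\gamma>0$ is fixed but arbitrary. Only policies with $q>0$ are offered. A user of type $\theta$ who pays $T$ has utility $\theta q-T$, and may also abstain. Types are exponential with mean 1.

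*Competition.* We use Proposition III.3 of [2], for $0<q<1$. If $k\ge q(c+1-q)$, the R-charging station earns nothing at equilibrium. Otherwise the S-charging price is $c+1-q$, and the R-charging station earns a positive net revenue by responding optimally to it. Since that price does not depend on $k$, the equilibrium net revenue $R^E(q,k)$ is nonincreasing in $k$. The policy $P\equiv1$ duplicates S-charging and earns nothing.

*Monopoly.* A monopolist prices so that types in $[\theta_1,\theta_2]$ use R-charging and higher types use S-charging. Its gain over offering S-charging alone is

$$R^M(q,k)=\max_{0\le\theta_1\le\theta_2}\left\{\int_{\theta_1}^{\theta_2}\big(q(\theta-1)-k\big)e^{-\theta}d\theta+\int_{\theta_2}^\infty(\theta-1-c)e^{-\theta}d\theta\right\}-e^{-1-c}.\tag{1}$$

We call a policy *viable* if it earns a positive amount. By the above, and by pointwise maximization in (1),

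$$R^E>0\iff k<q(c+1-q),\qquad R^M>0\iff k<cq.\tag{2}$$

A *market* consists of $c$, the signals, their probabilities and their settlement ratios, subject to (A).

**Definition II.1.** Let $\mathcal G$ be a family of level sets and let $X\in\{E,M\}$. The *cost factor* $K^X(\mathcal G)$ is the infimum of the numbers $K\ge1$ such that, in every market,

$$\sup_{P}R^X\big(q(P),K\,k(P)\big)\ \le\ \sup_{G\in\mathcal G}\ \sup_{P\text{ on }G}R^X\big(q(P),k(P)\big).$$

Unrestricted control thus never compensates for a bill inflated by more than the cost factor.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\bar P$, $\delta(P)$, $q$ | mean, standard deviation and quality of a policy |
| $B$, $k$ | net bill per slot, and cost per recharge |
| $K^E(G)$, $K^M(G)$ | cost factors of one fixed level set |
| $K_L^E$, $K_L^M$ | cost factors of the family of all sets of at most $L$ levels |

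## III. Analysis of the cost factor

### A. Fixed power levels

**Proposition III.1.** *Let $G=\{0=x_0<\dots<x_{L-1}=1\}$. Then $K^E(G)=K^M(G)=K(G)$, where*

$$K(G)=\max_j\ \frac{1-\sqrt{x_jx_{j+1}}}{1-(x_j+x_{j+1})/2}.\tag{3}$$

*More precisely:*

1. *In every market, every policy with $q>0$ can be replaced by a policy on $G$ with the same quality and at most $K(G)$ times the cost.*
2. *For every $1\le K<K(G)$ there is a three-signal market in which no policy on $G$ is viable, under competition or monopoly. In that market, some ping-pong policy is viable in both settings even when its cost is multiplied by $K$.*

Appendix A gives the proof. Part 1 does not involve the law of $\theta$.

### B. Best fixed levels

**Proposition III.2.** *Let $L\ge2$ and $\beta=\pi/(2L-1)$. The minimum of $K(G)$ over sets of $L$ levels is $\sec\beta$. It is attained only by*

$$x_j=\frac{\sin^2(j\beta)}{\cos^2(\beta/2)},\qquad j=0,\dots,L-1.\tag{4}$$

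Appendix B gives the proof. On/off charging therefore has factor 2. With three levels, the best fixed default power is $P_n=\frac{3-\sqrt5}{2}P_d\approx0.382\,P_d$, and its factor is $\sqrt5-1$.

### C. Optimization of the levels for each market

The station of [2] chooses $P_n$ knowing the market. To treat this case, define for $0<\eta<1$

$$Q_\eta(x,z)=x^2+z^2-2x+2\eta(1-z)x.$$

Call $\eta$ *admissible for $L$* if, for every finitely supported positive measure $\nu$ on $(0,1)$, some level set $G$ with $|G|\le L$ satisfies

$$\int\min_{x\in G}Q_\eta(x,z)\,d\nu(z)\le0.\tag{5}$$

Let $\eta_L$ be the supremum of the admissible values.

**Proposition III.3.** *For every $L\ge2$,*

$$K_L^M=1/\eta_L\ \le\ K_L^E\ \le\ \sec\frac{\pi}{2L-1}.$$

*The monopoly factors, here and in Proposition III.1, are achieved by deterministic policies. In a three-signal market, a monopolist gains nothing by leaving the ping-pong family.*

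Appendix C gives the proof. The next result, proved in Appendix D, evaluates the tuned factors.

**Proposition III.4.** *We have $1.116<K_3^M<1.119$. As $L\to\infty$, both $K_L^E$ and $K_L^M$ are of the form*

$$1+\frac{\pi^2/24+o(1)}{L^2}.$$

By comparison, the best fixed levels give $1+(\pi^2/8+o(1))/L^2$.

## IV. Comparison between designs

### A. Placement of the levels

For consecutive levels $a<b$, the ratio in (3) exceeds 1 by

$$\frac{(\sqrt b-\sqrt a)^2}{2-a-b}\le\frac{(b-a)^2}{(a+b)(2-a-b)},$$

with equality when $a=0$. Equally spaced levels therefore have factor exactly $1+1/(2L-3)$.

**Table II. Cost factors of fixed level sets**

| $L$ | Equal spacing | Best spacing | Best interior levels |
|---|---|---|---|
| 2 | 2 | 2 | none |
| 3 | 1.333 | 1.236 | 0.382 |
| 4 | 1.200 | 1.110 | 0.198, 0.643 |
| 5 | 1.143 | 1.064 | 0.121, 0.426, 0.773 |

A factor of at most $1.01$ takes 52 equally spaced levels, but only 12 well-placed ones. Four fixed levels already have a better worst case than three levels tuned to each market.

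Low levels matter most. A charger that accepts either no current or any whole number of amperes from 6 to 32 has 28 levels. Its factor is $32/29\approx1.103$, which is worse than that of the five levels in Table II.

### B. Application to the reward plane

In the three-signal model, multiplying all ping-pong bills by $K$ amounts to dilating the $(r_u,r_d)$ plane by $K$ about the point $(1/\rho_u,1)$. Within the quadrant (A), consider the rewards for which $P_n=0$ or $P_n=P_d$ is viable for a monopolist. By Propositions III.1 and III.3, no policy is viable for the monopolist outside the twofold dilation of this region. No smaller dilation works for all signal probabilities. This bounds what an intermediate $P_n$ can add to the monopoly regions plotted in [2].

The daily average rewards reported in [2] satisfy (A), although some half-hourly values do not.

## V. Conclusion and perspective

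Under (A), and with randomization allowed, we have determined the cost factor of every fixed level set, the best such sets, and the asymptotic value of tuning them. The worst-case markets have low quality and small revenues, so typical markets may lose much less. The guarantees concern revenue and viability, and do not assert that the amount of regulation is preserved.

For three tuned levels under competition we have proved only $1.116<K_3^E\le\sqrt5-1$. Whether $K_L^E=K_L^M$ for every $L$ remains open.

## References

[1] W. Shuai, P. Maillé and A. Pelov, "Incentivizing electric vehicles to provide regulation while recharging," HAL hal-01314703.

[2] W. Shuai, P. Maillé and A. Pelov, "Competition between regulation-providing and fixed-power charging stations for electric vehicles," arXiv:1604.04579, 2016.

[3] C. Ziras, A. Zecchino and M. Marinelli, "Response accuracy and tracking errors with decentralized control of commercial V2G chargers," *Power Systems Computation Conference*, 2018.

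[4] A. Zecchino, S. D'Arco, A. G. Endegnanew, M. Korpås and M. Marinelli, "Enhanced primary frequency control from EVs: a fleet management strategy to handle discrete responses," *IET Smart Grid*, 2019.

[5] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[6] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher and S. Vargaftik, "Optimal and approximate adaptive stochastic quantization," *NeurIPS*, 2024, arXiv:2402.03158.

[7] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[8] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[9] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[10] F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga, "Portfolio selection with monotone mean-variance preferences," *Mathematical Finance*, vol. 19, 2009.

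## Appendix A: Proof of Proposition III.1

### Upper bound

For $0<\eta<1$, define the concave function $v(\xi)=(1-\eta\xi)^2-(1-\xi)^2$.

**Lemma A.1.** *For every policy $P$ with $q(P)>0$ there is a nonincreasing vector $\xi\in[0,1]^m$ with the following property. If a policy $P'$ on a level set $G$ satisfies*

$$\bar P'=\mathbb E\xi,\qquad B(p')=B(\xi),\qquad \mathbb EP'^2\le\mathbb E\big[\xi^2+v(\xi)\mathbf 1_{\xi<1}\big],\tag{6}$$

*then some policy on $G$ has quality $q(P)$ and cost at most $k(P)/\eta$.*

*Proof.* The function $\lambda\mapsto\mathbb E\min(1,\lambda p/\eta)-\lambda\bar P$ is nonnegative at 1 and nonpositive at $1/\bar P$. Take a zero $\lambda\ge1$ and set $\xi=\min(1,\lambda p/\eta)$.

We have $\eta\xi=\lambda p$ wherever $\xi<1$. So (6) gives $\bar P'=\lambda\bar P$ and $\mathbb E(1-P')^2\le\mathbb E(1-\lambda p)^2$. Hence $\delta(P')\le\lambda\delta(p)\le\lambda\delta(P)$, and $q(P')\ge\lambda q(P)\ge q(P)$.

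The vector $\lambda p/\eta-\xi$ is nonnegative and nonincreasing. By (A), $B(\xi)\le\lambda B(p)/\eta$, so $k(P')\le k(P)/\eta$.

Finally, switch the power off in each slot with some probability, independently of everything else. This leaves $k$ unchanged. As the probability goes from 0 to 1, the quality moves continuously from $q(P')$ to 0, so it takes the value $q(P)$. ∎

The *stochastic rounding* of $\xi\in[a,b]$ is the $\{a,b\}$-valued random variable with mean $\xi$. Its variance is $(\xi-a)(b-\xi)$, and

$$v(\xi)-(\xi-a)(b-\xi)=\big(\eta\xi-\sqrt{ab}\big)^2+2\xi\Big[1-\frac{a+b}2-\eta\big(1-\sqrt{ab}\big)\Big].\tag{7}$$

For $\eta=1/K(G)$ and consecutive levels $a<b$, this is nonnegative. Rounding each $\xi_s$ to its neighboring levels therefore gives (6), which proves part 1.

### Lower bound

**Lemma A.2.** *Let $0<\eta<1$, $1>z_1>\dots>z_n>0$ and $\nu_1,\dots,\nu_n>0$. Suppose that for all $G\in\mathcal G$, all $x_1,\dots,x_n\in G$ and all $\lambda\in[0,1]$,*

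$$\sum_i\nu_i\big(2\lambda x_i-x_i^2-\lambda^2z_i^2\big)\le2\eta\sum_i\nu_i(1-z_i)x_i.\tag{8}$$

*Then for each $1\le K<1/\eta$ there is a market with $n+2$ signals in which no policy on a member of $\mathcal G$ is viable in either setting, while the deterministic policy $p^*=(1,z_1,\dots,z_n,0)$ satisfies $Kk<cq$.*

*Proof.* Fix $\eta'\in(\eta,1/K)$ and put $\rho=\gamma^2/(1+\gamma^2)$. For small $\varepsilon>0$, take $c=1/\varepsilon$ and the following signals.

| Signal | Probability | Ratio |
|---|---|---|
| $D$ | $\rho-\varepsilon\sum_i\nu_iz_i^2$ | $r_D=0$ |
| $i=1,\dots,n$ | $\varepsilon\nu_i$ | $r_i=\gamma^2\eta'(1-z_i)$ |
| $U$ | the remainder | $r_U$ such that $\mathbb Er=1$ |

Declare one of the signals $1,\dots,n$ to be null. Then $B=\mathbb E[rP]$, so (A) holds. As $\varepsilon\to0$, we have $r_U\to1+\gamma^2$ and $\delta(r)\to\gamma$.

Since $q(2\bar P-q)=\bar P^2-\gamma^2\delta(P)^2$, every policy satisfies

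$$\bar Pq=\frac{\gamma^2}{2-q/\bar P}\Big(\frac{\bar P^2}{\rho}-\mathbb EP^2\Big).\tag{9}$$

Put $J=\sum_i\nu_iz_i(1-z_i)$. The policy $p^*$ has mean $\rho+\varepsilon J$, second moment $\rho$ and bill $\gamma^2\eta'\varepsilon J$. By (9), its quality is positive and tends to 0, and $\bar Pq\sim\gamma^2\varepsilon J$. Hence $k/(cq)=B/(\bar Pq)\to\eta'<1/K$, as required.

Now suppose that, along a sequence $\varepsilon\to0$, some policy $P$ on a member of $\mathcal G$ is viable. By (2), in either setting,

$$B<\bar Pq\,\big(1+\varepsilon(1-q)\big).\tag{10}$$

Let $y=\mathbb E[P\mathbf 1_{s\ne D}]$. Using an auxiliary coin, choose an event $A\supseteq\{s=D\}$ of probability $\rho$. Its indicator has standard deviation $\gamma/(1+\gamma^2)$. By Cauchy–Schwarz,

$$q\le\bar P-(1+\gamma^2)\operatorname{Cov}(P,\mathbf 1_A)=(1+\gamma^2)\,\mathbb E[P\mathbf 1_{A^c}]\le(1+\gamma^2)y.\tag{11}$$

Pass to a subsequence with $\bar P\to\mu$ and $y\to y_0$. Then $B\to(1+\gamma^2)y_0$, so (10) and (11) give $y_0\le\mu y_0$. Thus $\mu=1$ or $y_0=0$.

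*Case $\mu=1$.* Let $H=\bar P-B=\operatorname{Cov}(r,1-P)$. By (10), $H>\bar P(1-\varepsilon q)(1-q)\ge0$. We also have $H\le r_U(1-\bar P)$ and $H\le\delta(r)\delta(P)$. Therefore

$$1-q=1-\bar P+\gamma\delta(P)\ge H\Big(\frac1{r_U}+\frac\gamma{\delta(r)}\Big).$$

The bracket tends to $1+1/(1+\gamma^2)>1$, while $\bar P(1-\varepsilon q)\to1$. This is a contradiction.

*Case $y_0=0$.* By (11), $y>0$ and $q\to0$. From $r_1y\le B<2\bar P(1+\gamma^2)y$, the mean $\bar P$ stays bounded away from 0. So $q/\bar P\to0$.

Put $\lambda=\bar P/\rho\le1+y/\rho$. Using $2\lambda P-P^2\le\lambda^2$ on the signal $D$,

$$\frac{\bar P^2}\rho-\mathbb EP^2=\mathbb E[2\lambda P-P^2]-\rho\lambda^2\le\varepsilon\sum_i\nu_i\,\mathbb E\big[2\lambda P-P^2-\lambda^2z_i^2\mid i\big]+2\lambda\,\mathbb E[P\mathbf 1_{s=U}].$$

Replacing $\lambda$ by $\min(\lambda,1)$ lowers the right side by at most $2y^2/\rho=o(B)$. Apply (8), averaged over independent draws of the $x_i$ from the policy, and then (9). This yields

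$$\bar Pq\le\big(\max\{\eta/\eta',\ \gamma^2/r_U\}+o(1)\big)B.$$

The maximum has a limit below 1, contradicting (10). ∎

To prove part 2, choose $0<a<b\le1$ with $G\cap(a,b)=\emptyset$ such that

$$\eta:=\frac{1-(a+b)/2}{1-\sqrt{ab}}<\frac1K .$$

If the worst gap in (3) starts at 0, take $a$ small. We apply Lemma A.2 with $n=1$ and $z_1=\sqrt{ab}$. With $\tau=1-\lambda$, condition (8) reads

$$2\tau(ab-x)-ab\,\tau^2\le(x-a)(x-b)\qquad(x\in G).$$

The right side is nonnegative, which settles the case $x\ge ab$. If $x<ab$, the left side is at most

$$\frac{(ab-x)^2}{ab}=\Big(a-\frac xb\Big)\Big(b-\frac xa\Big)\le(a-x)(b-x).$$

This proves part 2. Since $R^E$ and $R^M$ are nonincreasing in $k$, parts 1 and 2 give $K^E(G)=K^M(G)=K(G)$. ∎

## Appendix B: Proof of Proposition III.2

Let $0<\alpha<\pi/2$. Write each level as $x_j=\sin^2\psi_j/\cos^2(\alpha/2)$, where

$$0=\psi_0<\dots<\psi_{L-1}=\frac{\pi-\alpha}2 .$$

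Take consecutive levels $a<b$, with angles $\psi<\psi'$. Their ratio in (3) is at most $\sec\alpha$ exactly when $a+b-2\sqrt{ab}\cos\alpha\le2(1-\cos\alpha)$. In terms of the angles, this is

$$\sin^2\psi+\sin^2\psi'-2\cos\alpha\,\sin\psi\sin\psi'\le\sin^2\alpha .$$

This rearranges to $(\cos\alpha-\sin\psi\sin\psi')^2\le\cos^2\psi\cos^2\psi'$, that is,

$$-\cos(\psi+\psi')\le\cos\alpha\le\cos(\psi'-\psi).$$

The first inequality always holds, because $\psi+\psi'\le\pi-\alpha$. Hence $K(G)\le\sec\alpha$ if and only if all increments of the angles are at most $\alpha$.

This is possible exactly when $(L-1)\alpha\ge(\pi-\alpha)/2$, that is, when $\alpha\ge\beta$. At $\alpha=\beta$ every increment must equal $\beta$, which gives (4). ∎

## Appendix C: Proof of Proposition III.3

The bound $K_L^E\le\sec\frac\pi{2L-1}$ follows from Propositions III.1 and III.2.

*Lower bound.* Suppose that $\eta$ is not admissible, as witnessed by masses $\nu_i$ at points $z_i$. Let $|G|\le L$ and $0<\lambda\le1$. The map $x\mapsto x'=\min(1,x/\lambda)$ sends $G$ to a level set with at most $L$ elements, for which (5) fails. So for $x_i\in G$,

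$$\sum_i\nu_i(2\lambda x_i-x_i^2-\lambda^2z_i^2)\le\lambda^2\sum_i\nu_i(2x_i'-x_i'^2-z_i^2)\le2\eta\sum_i\nu_i(1-z_i)\lambda^2x_i'.$$

Since $\lambda^2x_i'\le x_i$, condition (8) holds. It is trivial for $\lambda=0$. Lemma A.2 gives $K_L^E,K_L^M\ge1/\eta$.

*Upper bound for the monopolist.* Let $\eta$ be admissible, put $K=1/\eta$, and take a policy with $R^M(q,Kk)>0$. Fix its optimal thresholds in (1). The first integral is a positive multiple of $\phi q-Kk$, where $\phi$ is the mean of $\theta-1$ conditional on $[\theta_1,\theta_2]$. The second integral is at most $e^{-1-c}$. Hence $\phi q-Kk>0$ and $\phi>0$.

It suffices to find a deterministic policy with at most $L$ levels such that

$$\phi q-k\ge V:=\sup_P\big(\phi q(P)-Kk(P)\big)>0.$$

Such a policy automatically has $q>0$.

Replacing a policy of positive quality by $p/p_1$ preserves its cost and does not lower its quality. By compactness, $V$ is therefore attained by a deterministic $p$ with $p_1=1$. If $p\equiv1$, this policy suffices. Otherwise put $\tau=\bar p/\delta(p)>\gamma$.

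For any deterministic policy $x$ we have $\bar x\,\delta(x)\le\bar x^2/(2\tau)+\tau\delta(x)^2/2$. Consequently

$$\bar x\,q(x)\ge\Big(1-\frac\gamma{2\tau}+\frac{\gamma\tau}2\Big)\bar x^2-\frac{\gamma\tau}2\,\mathbb Ex^2 .$$

The bracket is positive, and $\bar x^2\ge2\bar p\bar x-\bar p^2$. So there are constants $\kappa>0$, $Y$ and $\kappa_0$ such that

$$\bar x\big(\phi q(x)-V\big)\ge\kappa\,\mathbb E[2Yx-x^2]-\kappa_0,\quad\text{with equality at }x=p.\tag{12}$$

By the definition of $V$, the left side is at most $KcB(x)$, again with equality at $p$. Hence $p$ maximizes

$$\kappa\,\mathbb E[2Yx-x^2]-KcB(x)$$

over deterministic policies, and the maximum is $\kappa_0$.

Group the signals by the value $z$ of $p$, and let $\nu_z$ be the probability of a group. For $x$ constant on groups, write $KcB(x)=\kappa\sum_z\nu_zb_zx_z$. An interior value $z$ can be perturbed in both directions, so $b_z=2(Y-z)$. The value 1 can be lowered, so $b_1\le2(Y-1)$. By (A), $b_1\ge0$, and therefore $Y\ge1$.

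Choose $G$ from (5) for the restriction of $\nu$ to $(0,1)$. Set $x_0=0$ and $x_1=1$. For interior $z$, let $x_z$ be the smallest minimizer of $Q_\eta(\cdot,z)$ on $G$. It is a level nearest to $1-\eta+\eta z$, so $x_z$ is nondecreasing in $z$ and $x$ is a policy.

Consider the difference

$$(2Yz-z^2-b_zz)-(2Yx_z-x_z^2-\eta b_zx_z).$$

It is 0 for $z=0$, and $-(1-\eta)b_1\le0$ for $z=1$. For interior $z$ it equals

$$Q_\eta(x_z,z)-2(1-\eta)(Y-1)x_z\le Q_\eta(x_z,z).$$

Summing with weights $\kappa\nu_z$ and using (5), we obtain $\kappa\,\mathbb E[2Yx-x^2]-cB(x)\ge\kappa_0$. By (12), $\phi q(x)-k(x)\ge V$. Together with the lower bound, this proves $K_L^M=1/\eta_L$.

*A fixed level set.* Take $\eta=1/K(G)$, and let $X$ be the stochastic rounding of $\min(1,z/\eta)$ on $G$. Then $\eta\,\mathbb EX\le z$, and (7) gives $\mathbb E(1-X)^2\le(1-z)^2$. Since

$$Q_\eta(x,z)=(1-x)^2-(1-z)^2+2(1-z)(\eta x-z),$$

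we get $\min_GQ_\eta(\cdot,z)\le0$ for all $z$. The preceding argument thus works with this one $G$, and yields a deterministic policy.

*Three signals.* Starting from a viable policy, define $\phi$ and the maximizer $p$ as above with $K=1$. Since $R^M(1,c)=0$, we have $\phi q(p)-k(p)>\phi-c$. Hence $p_3<1$ and $B(p)<\bar p$. Along the policies $1-u(1-p)$, for $0\le u\le1/(1-p_3)$, the quality is affine in $u$, and the cost

$$c-c\,\frac{u\,(\bar p-B(p))}{1-u(1-\bar p)}$$

is concave. So $\phi q-k$ is convex in $u$, and it is larger at $u=1$ than at $u=0$. It is therefore at least $V$ at the right endpoint, which is a ping-pong policy. ∎

## Appendix D: Proof of Proposition III.4

Put $d=1-\eta$ and $\zeta=d+\eta z$. Then

$$\min_{x\in G}Q_\eta(x,z)=z^2-\max_{x\in G}(2x\zeta-x^2)=\operatorname{dist}(\zeta,G)^2-(\zeta^2-z^2).\tag{13}$$

These functions of $z$ are Lipschitz uniformly in $G$. To refute admissibility, it is thus enough to find a density for which the integral in (5) has a positive infimum over $G$, and then to discretize it.

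For $G=\{0,x,1\}$, the maximum in (13) is

$$W_x(\zeta)=\max\{0,\ 2x\zeta-x^2,\ 2\zeta-1\}.$$

The middle term is the largest on $[x/2,(1+x)/2]$.

### Three levels: lower bound

Take $\eta=0.896$. Give $\zeta$ the unnormalized density $w$ equal to $4\zeta^{-3}$ on $[1/5,1/3]$, to $9(1-\zeta)^{-3}$ on $[5/8,7/10]$, and to zero elsewhere. The two pieces have masses 32 and 18, first moments 8 and 12, and second moments $4\ln\frac53$ and $6+9\ln\frac54$.

Let $\Psi(x)=\int W_xw$. Direct integration gives

$$\tfrac12\Psi'(x)=\int_{x/2}^{(1+x)/2}(\zeta-x)w\,d\zeta=\begin{cases}8-32x,&0\le x\le1/4,\\0,&1/4\le x\le2/3,\\12-18x,&2/3\le x\le1.\end{cases}$$

In the middle range, the two pieces contribute $\pm(8-32x)$ for $x\le2/5$ and $\mp(12-18x)$ for $x\ge2/5$. Hence $\Psi\le\Psi(2/3)=8$. For every $x$,

$$\eta^2\int(z^2-W_x)w\ \ge\ 42d^2-24d+4\ln\tfrac53+9\ln\tfrac54-2\ >\ 0.009 .$$

So $\eta$ is not admissible, and $K_3^M\ge1/0.896>1.116$.

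### Three levels: upper bound

Take $\eta=0.894$ and put $\omega=2\eta^2+\ln(3d)=0.45276\ldots$. Let $X$ have density $1/(2\eta^2x)$ on $[2d,2/3]$ and an atom of mass $\omega/(2\eta^2)$ at $2/3$. We show that

$$\Gamma(\zeta):=2\eta^2\,\mathbb EW_X(\zeta)-2(\zeta-d)^2\ge0\qquad\text{on }[d,1].$$

Then (5) holds on average over $X$, and hence for some value of $X$.

For $\zeta=(1+s)/2$ with $s\ge0$, we have $W_x(\zeta)=s+(1-x)(x-s)_+$. So $\Gamma(\zeta)=F(s)$, where

$$F(s)=2\eta d(1-s)-\tfrac12(1-s)^2+2\eta^2\,\mathbb E\big[(1-X)(X-s)_+\big].$$

For $s\ge2/3$ this is nonnegative, since $2\eta d>1/6$. For $2d\le s\le2/3$,

$$F(s)=\Big(2\eta d+\frac{2\omega}9-\frac1{18}\Big)+\Big(\frac23-2\eta d-\frac\omega3\Big)s-s^2+s\ln\frac{3s}2 .$$

Here $F''(s)=1/s-2$, $F(3/8)=0.00053\ldots$ and $F'(3/8)=0.00085\ldots$. On $[2d,1/2]$, $F$ lies above its tangent at $3/8$, which is positive there. On $[1/2,2/3]$, $F$ is concave with nonnegative endpoint values. Thus $\Gamma\ge0$ on $[1/2+d,1]$.

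On $[d,1/3]$ we have $2\eta^2\,\mathbb EW_X=\int_{2d}^{2\zeta}(2\zeta-x)\,dx$, so $\Gamma=0$. On $[1/3,1/2+d]$ the function $\mathbb EW_X$ is affine, so $\Gamma$ is concave with nonnegative endpoint values. Therefore $K_3^M\le1/0.894<1.119$.

### Many levels: lower bound

Zador's theorem [8, Theorem 6.2] states in particular that, for a positive continuous function $w$ on a compact interval,

$$L^2\min_{|G|\le L}\int\operatorname{dist}(\zeta,G)^2w\,d\zeta\ \longrightarrow\ \frac1{12}\Big(\int w^{1/3}\Big)^3 .$$

Take $w=[\zeta(1-\zeta)]^{-3/2}$ on $[\varepsilon,1-\varepsilon]$, and put

$$I=\int w^{1/3}=\int\zeta(1-\zeta)w .$$

We have $\zeta^2-z^2\le2\zeta(\zeta-z)=2(1/\eta-1)\zeta(1-\zeta)$. Set $1/\eta=1+t/L^2$ for a fixed $t>0$, so that $d<\varepsilon$ for large $L$. By (13), the integral in (5) is at least

$$\frac{I^3/12-2tI-o(1)}{L^2},$$

uniformly over $G$. This is positive for large $L$ when $t<I^2/24$. Since $I\to\pi$ as $\varepsilon\to0$, Proposition III.3 gives the lower bound for both factors.

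### Many levels: upper bound

Let $\eta=\cos\frac\pi{2N-1}$. We show that (6) can be met, for every market and every nonincreasing $\xi$, with $(1+o(1))N/\sqrt3$ levels. The $o(1)$ term depends only on $N$. Lemma A.1 then gives the bound for both factors, on taking $N=(\sqrt3-o(1))L$, because $1/\eta=1+(\pi^2/8+o(1))/N^2$.

*Blocks.* Start from the $N$ levels (4), whose $j$th gap is proportional to $\sin\frac{(2j+1)\pi}{2N-1}$. At each end, keep between $N^{3/4}$ and $2N^{3/4}$ gaps, and use stochastic rounding there. Group the other gaps into $M\le(1+o(1))\sqrt N$ consecutive blocks of $\lfloor\sqrt N\rfloor$ gaps each.

The gaps in a block and the two gaps adjacent to it agree in length up to a factor $1+O(N^{-1/4})$. Let $g$ be the smaller adjacent length. Applying (7) at the midpoints of the two adjacent gaps, and using concavity, we get $v\ge g^2/4$ on the block.

Write the block as $[a,a+nh]$, where $n$ is the least integer for which $h\le\sqrt3\,g$. Then $n=(1+o(1))\sqrt{N/3}$, and $h^2/12\le v$ on the block.

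*Rounding within a block.* Draw $U$ uniformly from $[0,1)$, and place levels at $a+(j+U)h$ for $0\le j<n$.

If $\xi$ is at distance at least $h/2$ from both ends, send it to the level in $[\xi-h/2,\xi+h/2)$. The result has mean $\xi$ and variance $h^2/12$.

If $\xi$ is at distance $th/2$ from an end, with $0\le t<1$, let $Z$ be an independent stochastic rounding of $t$ on $\{0,\frac12,1\}$. Send $\xi$ to $a+UhZ$ near the left end, and to $a+nh-(1-U)hZ$ near the right end. The mean is again $\xi$. Since $\mathbb EZ^2=\max\{t/2,(3t-1)/2\}$, the variance is

$$h^2\Big(\frac{\mathbb EZ^2}3-\frac{t^2}4\Big)\le\frac{h^2}{12}.$$

So (6) holds on average over the shifts. For fixed $U$, the rule uses at most $n+4$ levels, all in the block, and its mean is nondecreasing in $\xi$.

*Keeping few shifts.* Assign each signal $s$ to one block or end gap containing $\xi_s$. Each block contributes to $(\bar P',\mathbb EP'^2,B(p'))$ a bounded vector that depends on its shift. The mean of this vector is a finite convex combination of its values.

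We can thus reproduce the three totals with finitely many nonnegative weights on pairs (block, shift). These weights satisfy $M+3$ linear equations: one normalization per block, and the three totals. A basic feasible solution has at most $M+3$ nonzero weights.

Drawing the shifts with these weights gives a monotone policy that satisfies (6). Its number of levels is at most

$$(M+3)\,(1+o(1))\sqrt{N/3}+O(N^{3/4})=(1+o(1))\,\frac N{\sqrt3}.\qquad∎$$
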